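# Variable-Size Compressibility Characterizes Data-Dependent Tail Bounds to Within One Nat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sefidgaran and Zaidi used variable-size compression to give sufficient conditions for a tail bound $f(S,W)\le\Delta(S,W)$, where $f$ is the generalization error or another function of the data and the hypothesis. We give a condition that is both sufficient and necessary. It asks for a code of block length one, which may describe the hypothesis in several hops, subject to a Kraft-type inequality that does not involve the data distribution. Fix any algorithm, any threshold $\Delta$, and a countable system of moment and distortion bounds. The smallest failure probability certified by a code is then within a factor $e$ of the largest failure probability that the system permits, and nothing is lost in $\Delta$. The block-compressibility theorem of Sefidgaran and Zaidi follows with its exact constants. We also prove converses for subgaussian increments and for independent samples. For randomized binary weights, a multi-hop code gives the rate $n^{-1/2}$ where single-hop Lipschitz compression cannot beat $n^{-1/4}$.

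## I. Introduction and problem setup

Let $S=(Z_1,\dots,Z_n)\sim P_S=\mu^{\otimes n}$ be a training set, from which an algorithm $P_{W|S}$ draws a hypothesis $W\in\mathcal W$. The learner does not know $\mu$. For a real-valued loss $\ell$, the generalization error of $w$ is
$$\operatorname{gen}(s,w):=\mathbb E_{Z\sim\mu}[\ell(Z,w)]-\frac1n\sum_{i=1}^n\ell(z_i,w).\tag{1}$$
We study *data-dependent tail bounds*. These state that $f(S,W)\le\Delta(S,W)$ with probability at least $1-\delta$, for a threshold that varies with the realized data and hypothesis.

Such bounds have three main sources. Change of measure gives bounds in terms of the information density [3]–[6], with recent refinements in [7]. Chaining adds the geometry of $\mathcal W$, through nested partitions [8], [9] or through transport of the posterior [10], [11]. Its recent forms include the rate-distortion integral of Liu [12], [13] and the pointwise bounds of Li and Xu [14]. Lossy compression was developed with fixed-size books in [2] and with variable-size books by Sefidgaran and Zaidi [1], whose work is the closest to ours.

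Theorem 1 of [1] deduces a tail bound from the compressibility of long blocks of independent runs of the algorithm. Its general form, [1, Theorem 3], treats arbitrary $f$ and $\Delta$. It requires a rate-distortion inequality for every law that is supported on $\{f>\Delta\}$ and lies within divergence $\log(1/\delta)$ of $P_{S,W}$. No such law exists once $\mathbb P(f>\Delta)<\delta$, so this condition alone does not identify the attainable thresholds. In applications it is verified from two kinds of information: exponential moments of a surrogate function, and the distortion between $f$ and the surrogate. We ask which thresholds such information supports.

The converses known to us answer other questions. Blanchard and Fleuret [3] show that their inequality can be attained. The integral in [12], [13] is sharp up to constants in expectation, for the worst algorithm with a prescribed output law and mutual information. The lower bounds in [14] concern a supremum over hypotheses. None of these decides whether a given threshold is valid for a given algorithm.

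**Contributions.**

- We characterize the valid thresholds up to a factor $e$ in the failure probability, that is, up to one nat of rate (Theorem 3, our main result). The algorithm and the threshold are arbitrary.
- Block compressibility implies our condition with no loss, and the implication is strict (Proposition 1 and the example after it).
- We obtain converses for functions with subgaussian increments (Theorem 1) and for posterior-based bounds with independent samples (Theorem 2). Neither multiplies the threshold by a constant.
- Explicit codes give a single-draw rate-distortion integral and a polynomial improvement for randomized binary weights.

Section II introduces the codes, Section III gives the general theorem, and Section IV contains the applications. Proofs are in the appendix.

*Notations.* Spaces are standard Borel, functions are measurable, and logarithms are natural. We write $x_+=\max\{x,0\}$ and $L=\log(1/\delta)$. A variable $X$ is $\sigma$-subgaussian if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. A loss is $\sigma$-subgaussian if every $\ell(Z,w)$ is. The functions $f$ and $g$ below may also depend on an auxiliary variable that is independent of the data, the algorithm and the code. It can be viewed as a part of the data that the algorithm ignores, and moment conditions average over it.

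## II. Multi-hop variable-size compressibility

We first recall [1, Definition 2]. Put $d(w,\hat w;s)=\operatorname{gen}(s,w)^2-\operatorname{gen}(s,\hat w)^2$ and let $0\le R_{s,w}\le R_{\max}<\infty$. For each $m$, take a book $\{\hat{\mathbf w}[j]:j\le e^{mR_{\max}}\}\subseteq\mathcal W^m$ and $m$ independent copies $(S_i,W_i)$ of $(S,W)$. Let $\mathcal E_m$ be the event that no index $j\le\exp(\sum_iR_{S_i,W_i})$ satisfies $\sum_id(W_i,\hat w_i[j];S_i)\le m\epsilon$. The algorithm is $(R_{S,W},\epsilon,\delta)$-*block-compressible* if the books can be chosen so that $\limsup_m\mathbb P(\mathcal E_m)^{1/m}\le\delta$. For a $\sigma$-subgaussian loss, [1, Theorem 1] then gives, with probability at least $1-\delta$,
$$\operatorname{gen}(S,W)\le\sqrt{\frac{4\sigma^2\big(R_{S,W}+\log(\sqrt{2n}/\delta)\big)}{2n-1}+\epsilon}.\tag{2}$$

Our codes compress a single run, and they may pass through several intermediate hypotheses. Add a root symbol $o$ to $\mathcal W$. For distinct $u,v\in\mathcal W\cup\{o\}$, fix symmetric values $\tau(u,v)\in(0,\infty]$ and $\rho(u,v)\in[0,\infty]$.

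**Definition 1.** A real function $f$ with $f(s,o)=0$ is *regular* if $|f(s,u)-f(s,v)|\le\rho(u,v)$ for all $s$, and $f(S,u)-f(S,v)$ is centered and $\tau(u,v)$-subgaussian whenever $\tau(u,v)<\infty$.

For a $\sigma$-subgaussian loss, $\operatorname{gen}$ is regular with $\tau(w,o)=\sigma/\sqrt n$ and all other values infinite. If the loss is $\mathfrak L$-Lipschitz for a metric $\operatorname{dist}$, we may also take $\rho=2\mathfrak L\operatorname{dist}$ and, by Hoeffding's lemma, $\tau=\mathfrak L\operatorname{dist}/\sqrt n$ on $\mathcal W$.

**Definition 2 (Kraft inequality).** Consider a finite random list of triples $(a_k,\hat W_k,R_k)$, generated from $(S,W)$ by a kernel. Here $a_k>0$ is a weight, $\hat W_k$ a label and $R_k\in\mathbb R$ a rate. Put $\theta_k=a_k/\sum_ja_j$. The list satisfies the Kraft inequality with prior $Q$ if, for all $s$, all $t\in\mathbb R$ and all sets $A$ of labels,
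$$\mathbb E\Big[\sum_k\theta_k(1+t-R_k)_+\mathbf 1\{\hat W_k\in A\}\,\Big|\,S=s\Big]\le e^tQ(A).\tag{3}$$

Since $(1+x)_+\le e^x$, a sufficient condition is
$$\mathbb E\Big[\sum_k\theta_ke^{-R_k}\mathbf 1\{\hat W_k\in A\}\,\Big|\,S=s\Big]\le Q(A).\tag{4}$$
For a list with one entry, (4) holds for the lengths of a prefix code, and also for the information density $\log(dP_{\hat W|S}/dQ)$. Neither inequality involves $\mu$.

**Definition 3 (Multi-hop code).** A multi-hop code is a kernel that maps $(S,W)$ to an erasure or to a finite path $W=V_0,V_1,\dots,V_N=o$ with distinct consecutive vertices. Write $\tau_k=\tau(V_{k-1},V_k)$ and $\rho_k=\rho(V_{k-1},V_k)$. Each hop is either *lossy*, which requires $\rho_k<\infty$, or *coded*, which requires $\tau_k<\infty$. A coded hop carries a slope $\lambda_k>0$ and a rate $R_k$. Its weight is $1/\lambda_k$ and its label is $(V_{k-1},V_k,\lambda_k)$. The list of coded hops, which is empty upon erasure, must satisfy (3) for some prior.

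The bound given by the code is $B_\delta=\infty$ upon erasure, and otherwise
$$B_\delta:=\sum_{k\text{ lossy}}\rho_k+\sum_{k\text{ coded}}\Big(\frac{\lambda_k\tau_k^2}{2}+\frac{R_k+\log(1/\delta)}{\lambda_k}\Big).\tag{5}$$

**Theorem 1.** *Let $\delta>0$.*

*i. For every multi-hop code and every regular $f$, we have $\mathbb P(f(S,W)>B_\delta)\le\delta$.*

*ii. Let $\mathcal W$ be countable, with $\tau(w,o)<\infty$ for all $w$. Fix $P_{S,W}$ and a real function $\Delta$. Suppose that $\mathbb P(f(S,W)\ge\Delta(S,W))\le\delta$ for every regular $f$. Then some multi-hop code satisfies*
$$\mathbb P\big(B_{15\delta}\ge\Delta(S,W)\big)\le15\delta.$$

The threshold in part ii may have been designed with full knowledge of $\mu$. It is nevertheless matched by a code whose bound stays valid under every data distribution for which $f$ is regular.

Part ii ranges over all regular functions. For $n=1$, each of them is the generalization error of the loss $-f$. For larger $n$, independence of the samples is extra information. The next theorem shows that it helps little for bounds that see the data only through the posterior.

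**Theorem 2.** *Fix $n\ge1$, $\sigma>0$, $\delta>0$ and a countable $\mathcal W$. Let $\Gamma(\pi,w)\ge0$ be defined for laws $\pi$ on $\mathcal W$, and assume that $\lceil\Gamma(\pi,\cdot)\rceil$ takes at most $K$ values for each $\pi$. Suppose that*
$$\mathbb P\Big(\operatorname{gen}(S,W)>\frac{\sigma}{\sqrt n}\,\Gamma(P_{W|S},W)\Big)\le\delta$$
*for every data space, every $\mu$, every $\sigma$-subgaussian loss and every algorithm. Put $\delta'=21K\delta$. Then, for every $\mu$ and every algorithm, there is a code using only the hop $W\to o$, with $\tau(w,o)=\sigma/\sqrt n$, such that*
$$\mathbb P\Big(B_{\delta'}\ge\frac{\sigma}{\sqrt n}\big(\Gamma(P_{W|S},W)+3\big)\Big)\le\delta'.$$

If the bound depends only on the posterior, then $K=1$. Both theorems follow from the result of the next section.

## III. General data-dependent bounds

### A. Tail bound and converse

As in [1, Theorem 3], we now allow any function $f$, any surrogate $g$, and data-dependent priors. A *model* records what is known about them. It consists of:

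- a label space $\hat{\mathcal W}$ and priors $q_i(\cdot|s)$ on it, indexed by $i\in\mathcal I$;
- a space $\mathcal C$ of *descriptions*, each carrying a finite, possibly empty, list $(a_k,\hat w_k)$ with $a_k>0$;
- a distortion $D(s,w,c)\in(-\infty,\infty]$.

A pair $f(s,w)\in[-\infty,\infty]$, $g(s,\hat w)\in[-\infty,\infty)$ is *compatible* with the model if
$$\mathbb E_{P_Sq_i}\big[e^{g(S,\hat W)}\big]\le1\quad\text{for all }i,\tag{6}$$
$$f(s,w)\le D(s,w,c)+\sum_ka_k\,g(s,\hat w_k)\quad\text{whenever }D(s,w,c)<\infty.\tag{7}$$
A bound on $\mathbb E_{P_Sq}e^{\lambda g}$, as used in [1], takes the form (6) after an affine change of $g$. Several such bounds are handled by giving each its own copy of the labels. Point-mass priors impose (6) label by label.

A *code* is a kernel that maps $(S,W)$ to an erasure, or to a description $c$ of finite distortion together with rates $R_k$. It must satisfy (3) with the prior $Q(\cdot|s)=\int q_i(\cdot|s)\,\omega(di)$, for some fixed law $\omega$ on $\mathcal I$. Its bound is $B_\delta=\infty$ upon erasure, and otherwise
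$$B_\delta:=D(S,W,c)+\sum_ka_k\big(R_k+\log(1/\delta)\big).$$

For a real threshold $\Delta(s,w)$, define
$$\mathsf p(\Delta):=\sup_{(f,g)\text{ compatible}}\mathbb P\big(f(S,W)\ge\Delta(S,W)\big),$$
$$\kappa(\Delta):=\inf_{\text{codes},\ \delta>0}\Big\{\delta+\mathbb P\big(B_\delta\ge\Delta(S,W)\big)\Big\}.$$
Thus $\mathsf p(\Delta)$ is the best failure probability that any argument can deduce from the model, and $\kappa(\Delta)$ is the best one certified by a code.

Call the model *countable* if $\mathcal I$, $\hat{\mathcal W}$ and $\mathcal C$ are countable and the supports of the priors $q_i(\cdot|s)$ form a partition of $\hat{\mathcal W}$ that does not depend on $s$. The data and hypothesis spaces remain arbitrary.

**Theorem 3.**

*i. For every code, every compatible pair and every $\delta>0$, we have $\mathbb P(f(S,W)>B_\delta)\le\delta$.*

*ii. For every countable model, every $P_{S,W}$ and every $\Delta$,*
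$$\mathsf p(\Delta)\le\kappa(\Delta)\le e\,\mathsf p(\Delta).\tag{8}$$

*iii. Neither constant in (8) can be improved.*

Suppose that [1, Theorem 3], or any other argument, shows $\mathsf p(\Delta)\le\delta$ in a countable model. Then a code certifies the same threshold at every level above $e\delta$. The ball of laws around $P_{S,W}$ is no longer needed.

With one label and condition (4), part i is the usual change of measure [5]. The main content is the upper bound in (8). Its proof combines a minimax argument over codes with a common quantile coupling of the surrogates. Hinge functions and quantile couplings are classical tools for paths with arbitrarily dependent edge lengths [15]; see [16] for related extremal tail problems. The factor $e$ also appears when p-values are merged by their geometric mean [17]. The use of all levels $t$ in (3) is akin to the shape function in [3].

### B. Relation to block compressibility

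Given the books of a block-compressible algorithm, take as labels the countably many hypotheses that occur in them, with point-mass priors. Give each label $\hat w$ one description, with list $(a,\hat w)$ and distortion $D$, where
$$a=\frac{4\sigma^2}{2n-1},\qquad D=d(w,\hat w;s)+a\log\sqrt{2n}.$$
A centered $\tau$-subgaussian variable $X$ satisfies $\mathbb Ee^{\lambda X^2/(2\tau^2)}\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$ [18, Theorem 2.6]. Take $\lambda=1-1/(2n)$. For a $\sigma$-subgaussian loss, the pair $f=\operatorname{gen}^2$, $g=\operatorname{gen}^2/a-\log\sqrt{2n}$ is then compatible.

**Proposition 1.** *Let the algorithm be $(R_{S,W},\epsilon,\delta)$-block-compressible, and let $\Delta$ be the quantity under the root in (2). Then $\kappa(\Delta)\le\delta$.*

Hence Theorem 3 contains (2) with the same constants and the same confidence.

The inclusion is strict. Let $n=1$, let $S$ and $W$ be independent and uniform on $\{1,2,3\}$, and let $\ell(z,w)=\mathbf 1\{z\ne w\}$. Sending $\hat W=W$ at rate zero satisfies (4) with the uniform prior, and gives $d=0$.

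This algorithm is not $(\frac19,\frac19,\delta)$-block-compressible for any $\delta<\frac13$. Indeed, $\operatorname{gen}(s,w)^2=\frac19+\frac13\mathbf 1\{s=w\}$. The event that $W_i=S_i$ for all $i$ has probability $3^{-m}$, and given this event the $S_i$ are still independent and uniform. A codeword with average distortion at most $\frac19$ must then agree with them in at least $2m/3$ places. By Hoeffding's inequality, one of $e^{m/9}$ codewords does so with probability at most $e^{m/9}e^{-2m/9}$. Therefore $\mathbb P(\mathcal E_m)\ge3^{-m}(1-e^{-m/9})$.

The example meets the hypothesis of the covering result [1, Theorem 2] with $R=\epsilon=0$: in the notation used there, take $p_{\hat W|S}=\nu_{W|S}$ and $q_{\hat W}$ uniform. That result therefore fails in the form with a subtracted divergence. We do not use it.

## IV. Applications

The following lemma chooses the slopes in (5). Throughout this section, $\delta\in(0,1)$.

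**Lemma 1.** *Consider a random path, or erasure, with coded hops of rates $R_k\ge0$. Give these hops the labels $(V_{k-1},V_k)$ and the weights $\tau_k/\lceil\sqrt{2(R_k+L)}\rceil$. Suppose that (4) holds and $f$ is regular. Then, with probability at least $1-\delta$, either an erasure occurs or*
$$f(S,W)\le\sum_{k\text{ lossy}}\rho_k+\sum_{k\text{ coded}}\tau_k\Big(\sqrt{2(R_k+L)}+\frac65\Big).$$

### A. PAC-Bayes bounds

Let the loss be $\sigma$-subgaussian, and draw $\hat W\in\mathcal W$ from any kernel $P_{\hat W|S,W}$. Put $\hat\imath=\log\frac{dP_{\hat W|S}}{dQ}(\hat W)$. Here and below, an information density equals $\infty$ on the singular part. A lossy hop to $\hat W$, followed by a coded hop to $o$, gives
$$\operatorname{gen}(S,W)\le\rho(W,\hat W)+\frac{\sigma}{\sqrt n}\Big(\sqrt{2(\hat\imath_++L)}+\frac65\Big)$$
with probability at least $1-\delta$. Unlike (2), this bound has no $\log n$ term and keeps the distortion outside the root. A bound of this type also follows by applying [3] to $\hat W$.

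### B. Rate-distortion theoretic bounds

Fix a book $\hat w[1],\hat w[2],\dots$ in a separable metric space $(\mathcal W,\operatorname{dist})$, and a prior $Q_0$. Define
$$R(w,r):=\log\inf\{j:\operatorname{dist}(w,\hat w[j])\le r\},\qquad\imath:=\log\frac{dP_{W|S}}{dQ_0}(W).$$

**Corollary 1.** *There is an absolute constant $C$ such that, for every $\mathfrak L$-Lipschitz loss, with probability at least $1-\delta$,*
$$\operatorname{gen}(S,W)-\operatorname{gen}(S,\hat w[1])\le C\mathfrak L\int_0^{\operatorname{dist}(W,\hat w[1])}\min\Bigg\{1,\sqrt{\frac{\min\{R(W,r),\imath_+\}+\log(2/\delta)}{n}}\Bigg\}dr.$$

Without $\imath$, this is a pointwise chaining bound of the kind in [8], [14]. With $\imath$, it is a single-draw counterpart of [12, Theorem 2], which truncates the rate-distortion function at the mutual information and holds in expectation.

### C. Randomized binary weights

The next code moves the hypothesis to the prior in many short steps. This idea was used for posterior averages in [10] and for expectations in [11].

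**Proposition 2.** *Let $\mathcal W=\{-1,1\}^M$ and $\ell\in[0,1]$, and suppose that changing one coordinate changes the loss by at most $\mathfrak L/M$. Given $S$, let the coordinates of $W$ be independent, with mean vector $\bar w=\bar w(S)$. Put $\bar N=\min\{M,\|\bar w\|_1+L\}$. With probability at least $1-3\delta$,*
$$\operatorname{gen}(S,W)\le\frac{\sqrt{2\log(2/\delta)}+\frac65}{2\sqrt n}+\frac{\mathfrak L\bar N}{M\sqrt n}\Bigg(\sqrt{2\|\bar w\|_2^2+2\log\frac{2M}{\bar N\delta^2}}+\frac65\Bigg).$$

Take $M=n$, $\mathfrak L=1$ and $\bar w=n^{-1/4}\Theta(S)$, with $\Theta(S)$ uniform on $\{-1,1\}^n$. For fixed $\delta$, the bound is $O(n^{-1/2})$. This order is optimal, since it already occurs for losses that do not depend on $w$.

For comparison, consider $f(s,w)=\langle\Theta(s),w\rangle/(2n)$. It is bounded by $\frac12$, it is centered and $1/(2\sqrt n)$-subgaussian for each $w$, and it changes by $1/n$ when one coordinate changes. Yet $f(S,W)$ has mean $n^{-1/4}/2$ and variance at most $1/(4n)$. Any bound that uses only these three properties of $\operatorname{gen}$ is therefore of order at least $n^{-1/4}$. This includes (2) when its distortion is controlled through the Lipschitz constant. The integral of [12], evaluated with the Hamming metric and $I(S;W)\asymp\sqrt n$, also has order $n^{-1/4}$.

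## V. Conclusion and future works

Variable-size compression, with one run and several hops, accounts for every tail bound that follows from a countable model, at a cost of one nat. The codes in our converses come from a minimax argument, and we do not construct them efficiently. For independent samples with $n>1$, our converse covers posterior-based bounds under a subgaussian loss. Extending it to Lipschitz losses is left open.

## Appendix: Proofs

We begin with Theorem 3, on which the other results depend. Its duality lemma is proved last.

### A. Proof of Theorem 3

*Part i.* Inequality (3) extends to functions $t:\hat{\mathcal W}\to[-\infty,\infty)$:
$$\mathbb E\Big[\sum_k\theta_k\big(1+t(\hat W_k)-R_k\big)_+\,\Big|\,S=s\Big]\le\int e^{t(\hat w)}Q(d\hat w|s).\tag{9}$$
For countably valued $t$, sum (3) over the level sets. In general, apply this to $2^{-j}\lfloor2^jt\rfloor$ and use monotone convergence.

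On the event $f(S,W)>B_\delta$ there is no erasure, and (7) gives $\sum_ka_k(g(S,\hat W_k)-L-R_k)>0$. In particular, the list is nonempty. Hence
$$\mathbf 1\{f(S,W)>B_\delta\}\le\sum_k\theta_k\big(1+g(S,\hat W_k)-L-R_k\big)_+.$$
Condition on $S$ and the auxiliary variable, and apply (9) with $t=g(S,\cdot)-L$. Averaging and using (6) gives $\mathbb P(f>B_\delta)\le\delta\,\mathbb E_{P_SQ}e^g\le\delta$.

*Part ii.* Since $\{f\ge\Delta\}\subseteq\{f>B_\delta\}\cup\{B_\delta\ge\Delta\}$, part i gives $\mathsf p\le\kappa$.

For the other inequality, call a description together with rational numbers $r_k$, one for each entry of its list, a *word*. A word is *feasible* at $(s,w)$ if
$$D(s,w,c)+\sum_ka_kr_k<\Delta(s,w).$$
Given a function $H(s,\hat w,r)\ge0$, the *price* of the word is $\sum_k\theta_kH(s,\hat w_k,r_k)$. Let $h(s,w)$ be the infimum of the prices of the feasible words, with $\inf\emptyset=\infty$.

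**Lemma 2.** *In a countable model there is a function $H\ge0$, nonincreasing in $r\in\mathbb R$, with the following properties. The quantity $G(s,\hat w):=\sup_re^rH(s,\hat w,r)$ is finite, and for all $i$,*
$$\mathbb E_{P_Sq_i}\int_{\mathbb R}H(S,\hat W,r)e^r\,dr\le e,\qquad\mathbb E_{P_Sq_i}G(S,\hat W)\le1.\tag{10}$$
*Moreover, $\kappa(\Delta)\le\mathbb E\min\{1,h(S,W)\}$.*

For this $H$ and $u>0$, define
$$y(s,u,\hat w):=\inf\{r:H(s,\hat w,r)\le u\}\in[-\infty,\infty).$$
If $r<y(s,u,\hat w)$, then $u<H(s,\hat w,r)$. Writing $e^y=\int_{r<y}e^rdr$ therefore gives
$$\int_0^\infty e^{y(s,u,\hat w)}du\le\int_{\mathbb R}H(s,\hat w,r)e^rdr.$$
Let $U$ be an independent uniform variable on $(0,1)$. For every $b\ge1$, Lemma 2 yields
$$\mathbb E_{P_Sq_i}e^{y(S,bU,\hat W)}\le\frac eb,\qquad\mathbb P\big(bU<h(S,W)\big)\ge\frac{\kappa(\Delta)}b.\tag{11}$$

Next, for every description of finite distortion,
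$$u<h(s,w)\quad\Longrightarrow\quad D(s,w,c)+\sum_ka_k\,y(s,u,\hat w_k)\ge\Delta(s,w).\tag{12}$$
Otherwise we could choose rationals $r_k>y(s,u,\hat w_k)$ that form a feasible word. Each $H(s,\hat w_k,r_k)$ would be at most $u$, which would give $h(s,w)\le u$.

Take $g(s,\hat w)=y(s,eU,\hat w)$. Let $f(s,w)$ be the infimum of the right side of (7) over descriptions of finite distortion. This pair is compatible by (11). By (11) and (12), $\mathbb P(f\ge\Delta)\ge\kappa(\Delta)/e$.

*Part iii.* Use one label and one description, with $a_1=1$ and $D=0$. Let $x>0$.

First take $\Delta\equiv x$. Let $f=g$ equal $x$ with probability $e^{-x}$ and $-\infty$ otherwise. This shows $\mathsf p\ge e^{-x}$. The code of rate zero has $B_\delta<x$ for all $\delta>e^{-x}$. Hence $\kappa=\mathsf p=e^{-x}$.

Next let $W$ be a standard exponential variable independent of $S$, and take $\Delta=x-W$. Every compatible pair satisfies
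$$\mathbb P(f\ge\Delta)\le\mathbb P(W\ge x-g)\le\mathbb Ee^{g-x}\le e^{-x}.$$
For a code and a level $\delta$, put $\beta=\mathbb P(B_\delta\ge\Delta)$. Inequality (3) at $t=x-1-L$ and Cauchy–Schwarz give
$$\delta e^{x-1}\ge\mathbb E(x-B_\delta)_+\ge\mathbb E\big[W\mathbf 1\{B_\delta<\Delta\}\big]\ge1-\sqrt{2\beta}.$$
Thus either $\beta>e^{1-x}$ or $\delta\ge e^{1-x}(1-\sqrt{2e^{1-x}})$. It follows that $\kappa/\mathsf p\to e$ as $x\to\infty$. ∎

### B. Proof of Theorem 1

*Part i.* Use the labels $(u,v,\lambda)$ with $\tau(u,v)<\infty$, and point-mass priors. Descriptions are paths with their hop types and slopes. For a path from $w$ to $o$, let
$$D=\sum_{\text{lossy}}\rho_k+\sum_{\text{coded}}\lambda_k\tau_k^2/2,$$
and let $D=\infty$ for other paths. For regular $f$, put
$$g(s,(u,v,\lambda))=\lambda\big(f(s,u)-f(s,v)\big)-\lambda^2\tau(u,v)^2/2.$$
Then (6) is subgaussianity, and (7) follows by telescoping. Theorem 3.i applies.

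*Part ii.* Restrict to rational slopes, so that the model is countable. Take $y$ from Appendix A, with $b=e^2$. Give a lossy hop the length $\rho(u,v)$, and a coded hop the length
$$\frac{\lambda\tau(u,v)^2}2+\frac{y(S,e^2U,(u,v,\lambda))}{\lambda}\in[-\infty,\infty).$$
Let $\psi(v)$ be the infimum of the lengths of paths from $v$ to $o$, with the empty path allowed for $v=o$.

Any two vertices are joined through $o$ by a path of length less than $\infty$. Hence $\psi$ is either finite everywhere or equal to $-\infty$ everywhere. Let $\Omega_0$ be the event that it is finite. On $\Omega_0$ we have $\psi(o)=0$, since a negative loop could be repeated. Also, $\psi(u)-\psi(v)$ is at most the length of any hop from $u$ to $v$.

Let $\xi$ be an independent uniform sign. Put $f=\xi\psi$ on $\Omega_0$ and $f=0$ elsewhere. Then $|f(u)-f(v)|\le\rho(u,v)$.

To check subgaussianity, fix $u,v$ with $\tau=\tau(u,v)<\infty$. Let $X=\psi(u)-\psi(v)$ on $\Omega_0$ and $X=0$ elsewhere, and write $\gamma=\lambda^2\tau^2/2$. Applying (11) to the hops in both directions gives $\mathbb E[\mathbf 1_{\Omega_0}e^{\pm\lambda X}]\le e^{\gamma-1}$ for rational $\lambda>0$. Fatou's lemma extends this to all $\lambda>0$. Therefore
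$$\mathbb E[\cosh(\lambda X)-1]\le e^{\gamma-1}.\tag{13}$$
If $\gamma\ge1$, the right side is at most $e^\gamma-1$. If $\gamma<1$, the power series gives
$$\cosh(\lambda X)-1\le\gamma\big(\cosh(\lambda X/\sqrt\gamma)-1\big).$$
By (13) at the slope $\lambda/\sqrt\gamma$, the expectation is at most $\gamma\le e^\gamma-1$. In both cases $\mathbb Ee^{\pm\lambda\xi X}=\mathbb E\cosh(\lambda X)\le e^\gamma$. So $f$ is regular.

If $e^2U<h(S,W)$, then (12) gives $\psi(W)\ge\Delta(S,W)$, and in particular $\Omega_0$ occurs. Intersecting with $\{\xi=1\}$ and using (11), we obtain
$$\delta\ge\mathbb P(f\ge\Delta)\ge\kappa(\Delta)/(2e^2).$$
Hence $\kappa(\Delta)<15\delta$. The claim follows because the bound of a code is nonincreasing in its level. ∎

### C. Proof of Theorem 2

Use the countable model of single hops $w\to o$ with slopes $x\sqrt n/\sigma$, $x=1,2,\dots$. Put $\Delta=\sigma(\Gamma+3)/\sqrt n$. Since $e^3<21$, Theorem 3 reduces the claim to $\mathsf p(\Delta)\le e^2K\delta$. We prove this by a random channel-coding argument.

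Fix a compatible pair. Let $T$ consist of $S$ and the auxiliary variable, and put $\pi_T=P_{W|S}$. By (7), $f(T,w)\le(\sigma/\sqrt n)(x/2+g/x)$, where $g$ is evaluated at the corresponding label. Markov's inequality gives
$$\mathbb P\big(f(T,w)\ge x\sigma/\sqrt n\big)\le e^{-x^2/2}.\tag{14}$$
For $k=0,1,\dots$, define
$$A_{t,k}:=\{w:\lceil\Gamma(\pi_t,w)\rceil=k,\ f(t,w)\ge(k+2)\sigma/\sqrt n\}.$$
For each $t$, at most $K$ of these sets are nonempty. Moreover, $\mathbb P(f\ge\Delta)\le\sum_k\mathbb E\,\pi_T(A_{T,k})$.

Let $\bar\Phi$ be the standard normal tail. Draw a Poisson process of pairs $(t_j,k_j)$ on $\{(t,k):A_{t,k}\ne\emptyset\}$, with intensity $P_T(dt)/(K\bar\Phi(k))$ at level $k$. Each realization defines a learning problem:

- A sample $z=(z^{(j)})_j$ has independent standard normal coordinates.
- If $w\in A_{t_j,k_j}$ for exactly one $j$, then $\ell(z,w)=-\sigma z^{(j)}$. Otherwise $\ell(z,w)=0$.
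- Put $Y_j=n^{-1/2}\sum_iZ_i^{(j)}$, and call $j$ *active* if $Y_j>k_j$. If exactly one $j$ is active, the algorithm draws from $\pi_{t_j}$. Otherwise it returns a fixed hypothesis.

The loss is $\sigma$-subgaussian, and the $Y_j$ are independent standard normal marks. Suppose that only $j$ is active and the output lies only in the set of $j$. Then the generalization error is $\sigma Y_j/\sqrt n>\sigma\Gamma/\sqrt n$. By hypothesis, this happens with probability at most $\delta$ for every realization.

The mean number of active points is at most $1$. By (14) and $\bar\Phi(k)\ge e^{-(k+1)^2/2}/\sqrt{2\pi}$, the mean number of points whose set contains a given $w$ is at most
$$\sum_{k\ge0}\frac{e^{-(k+2)^2/2}}{\bar\Phi(k)}\le\sqrt{2\pi}\sum_{k\ge0}e^{-k-3/2}<1.$$
So, with probability at least $e^{-2}$, no point is active and no set contains $w$.

The Mecke formula [19, Theorem 4.1] says that an expected sum over the points of a Poisson process equals an integral against its intensity, with the remaining points distributed as the original process. Applied to the marked process, it gives
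$$\delta\ge\sum_k\mathbb E\Big[\frac{\bar\Phi(k)}{K\bar\Phi(k)}\sum_{w\in A_{T,k}}\pi_T(w)\,e^{-2}\Big]\ge\frac{\mathbb P(f\ge\Delta)}{e^2K}.\qquad∎$$

### D. Proof of Proposition 1

Take $H$, $G$ and $h$ from Lemma 2. The word $(\hat w,r)$ is feasible when $r<(\Delta-D)/a$, and its price is at most $G(s,\hat w)e^{-r}$. Hence, for every label,
$$h(s,w)\le\delta\,G(s,\hat w)\exp\Big(-R_{s,w}+\frac{d(w,\hat w;s)-\epsilon}{a}\Big).$$
Outside $\mathcal E_m$, some index $j\le e^{mR_{\max}}$ therefore satisfies
$$\prod_ih(S_i,W_i)\le\frac{\delta^m}{j}\prod_iG(S_i,\hat w_i[j]).$$
We now sum a harmonic series, as in the proof of [1, Theorem 1]. By independence and (10),
$$\kappa(\Delta)^m\le\mathbb E\prod_i\min\{1,h(S_i,W_i)\}\le\mathbb P(\mathcal E_m)+\delta^m(1+mR_{\max}).$$
Take $m$th roots and let $m\to\infty$. ∎

### E. Proof of Lemma 1

Put $z_k=\sqrt{2(R_k+L)}$, $x_k=\lceil z_k\rceil$ and $\lambda_k=x_k/\tau_k$. Increase $R_k$ by $\log(x_k(x_k+1))$. Extend the prior by drawing an independent integer $x\ge1$ with probability $1/(x(x+1))$ and setting $\lambda=x/\tau(u,v)$. Then (4) still holds. The contribution of hop $k$ to (5) is
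$$\tau_k\Big(z_k+\frac{(x_k-z_k)^2/2+\log(x_k(x_k+1))}{x_k}\Big).$$
It remains to check that $\frac12+\log(x(x+1))\le\frac65x$ for integers $x\ge1$. This holds at $x=1$, and each unit step increases the left side by at most $\log3<\frac65$. ∎

### F. Proof of Corollary 1

Apply Lemma 1 to $f(s,w)=\operatorname{gen}(s,w)-\operatorname{gen}(s,\hat w[1])$, with $\rho(\hat w[1],o)=0$. Put $r_k=2^{-k}\operatorname{dist}(W,\hat w[1])$ and $j_k=e^{R(W,r_k)}$. Let $v_k=\hat w[j_k]$ if $j_k<\infty$, and $v_k=W$ otherwise. For $k\ge1$, set
$$R_k=4\min\{\log j_k,\imath_+\}+(k+2)\log2.$$
These rates are nondecreasing and tend to infinity. Let $k^*$ be the last $k$ with $R_k+L\le n$, or $0$ if there is none. Make a lossy hop from $W$ to $v_{k^*}$. Then make the coded hops $v_k\to v_{k-1}$ at rates $R_k$, and finish with the lossy hop $v_0\to o$. Omit hops with equal endpoints.

Since $j_{k-1}\le j_k$,
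$$e^{-R_k}\le2^{-k-2}\big((j_kj_{k-1})^{-2}+e^{-\imath}\big).$$
Let $Q_1$ put mass $(jj')^{-2}$ on $(\hat w[j],\hat w[j'])$. Its total mass is less than $3$. Let $Q_2$ be the law of $(v_k,v_{k-1})$ when $W\sim Q_0$ and $k\ge1$ has probability $2^{-k}$. Then (4) holds with $(Q_1+Q_2)/4$, which has mass less than $1$.

We have $\operatorname{dist}(v_k,v_{k-1})\le3r_k$ and $\operatorname{dist}(W,v_{k^*})\le2r_{k^*+1}$. Lemma 1 therefore bounds $f(S,W)$ by an absolute constant times
$$\mathfrak L\sum_{k\ge1}r_k\min\{1,\sqrt{(R_k+L)/n}\}.$$
Let $\chi(r)$ be the integrand in the corollary. It is nonincreasing and at least $\sqrt{\log2/n}$. The minimum in the last display is at most $2\chi(r_k)+\sqrt{k/n}$. The claim follows from
$$r_k\chi(r_k)\le2\int_{r_{k+1}}^{r_k}\chi(r)\,dr,\qquad\sum_{k\ge1}r_k\sqrt{k/n}\le\frac{2r_0}{\sqrt n}\le3\int_0^{r_0}\chi(r)\,dr.\qquad∎$$

### G. Proof of Proposition 2

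Condition on $S=s$. Couple $W$ with a uniform vector $W'$, independently across coordinates, so that $\mathbb P(W_i\ne W_i')=|\bar w_i|/2$. Let $N$ count the disagreements. Then $\mathbb Ee^N\le e^{(e-1)\|\bar w\|_1/2}\le e^{\|\bar w\|_1}$, so $\mathbb P(N>\bar N)\le\delta$.

Put $V^{(j)}=(W'_1,\dots,W'_j,W_{j+1},\dots,W_M)$. It equals $v$ with probability $2^{-M}\Pi_j(v)$, where $\Pi_j(v)=\prod_{i>j}(1+\bar w_iv_i)$. As $j$ decreases, $\Pi_j(W)/\prod_{i>j}(1+\bar w_i^2)$ is a nonnegative martingale of mean one. Erase if
$$\max_j\Pi_j(W)>e^{\|\bar w\|_2^2}/\delta.$$
By Doob's inequality, this has probability at most $\delta$.

Otherwise, follow $V^{(0)},\dots,V^{(M)},o$, omitting repetitions. Code each of the $N$ flips at rate $\|\bar w\|_2^2+\log(2M/(N\delta))$, and code the last hop at rate $\log2$. The flips have equal weights, so each has $\theta_k\le1/N$.

An ordered pair $(u,v)$ of neighbors determines the coordinate $j$. It is used only if $V^{(j)}=v$ and $\Pi_j(v)\le e^{\|\bar w\|_2^2}/\delta$. Its contribution to (4) is therefore at most $2^{-M}/(2M)$. There are $M2^M$ such pairs. Each of the $2^M$ pairs $(v,o)$ contributes at most $2^{-M}/2$. These bounds do not depend on $s$ and sum to one, so (4) holds.

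Apply Lemma 1, with $\tau=\mathfrak L/(M\sqrt n)$ for the flips and $\tau=1/(2\sqrt n)$ for the last hop. This gives the stated bound with $N$ in place of $\bar N$, the second term being absent if $N=0$. The function $x\sqrt{A-\log x}$ is increasing while $A-\log x\ge\frac12$, and here $A-\log x\ge\log2$ on $(0,M]$. We may therefore replace $N$ by $\bar N$. The three exceptional events have total probability at most $3\delta$. ∎

### H. Proof of Lemma 2

We use two standard results.

- *Minimax* [20]. If $X$ is a compact convex set, $Y$ is convex, and a real payoff is affine in each argument and continuous on $X$, then $\min_X\sup_Y=\sup_Y\min_X$.
- *Convex combinations* [21, Lemma A1.1]. For nonnegative random variables $X_1,X_2,\dots$, there are $\tilde X_l\in\operatorname{conv}(X_l,X_{l+1},\dots)$ that converge almost surely in $[0,\infty]$.

Write $\kappa=\kappa(\Delta)$, and let $q(\hat w|s)>0$ be the mass of $\hat w$ under the prior that supports it. Let $\mathcal H$ be the convex set of nonnegative functions $H$ that are nonincreasing in $r$, satisfy (10), and have $H(S,\hat w,r)$ integrable for each $(\hat w,r)$. Enumerate the words, and write $\theta_{jk},\hat w_{jk},r_{jk}$ for the entries of word $j$.

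*Step 1: finitely many words.* Fix $J$. Let $\mathcal K_J$ consist of the vectors $\varphi=(\varphi_0,\dots,\varphi_J)$ in $L^\infty(P_{S,W})^{J+1}$ that are nonnegative, sum to one, and have $\varphi_j=0$ wherever word $j\ge1$ is infeasible. This set is nonempty, convex and weak-* compact. Define
$$\mathcal L(\varphi,H):=\mathbb E\Big[\varphi_0+\sum_{j=1}^J\varphi_j\sum_k\theta_{jk}H(S,\hat w_{jk},r_{jk})\Big].$$
It is affine in each argument and weak-* continuous in $\varphi$.

We claim that $\sup_{H\in\mathcal H}\mathcal L(\varphi,H)\ge\kappa$ for each $\varphi$. Choose a version of $\varphi$ that meets the constraints everywhere, and set
$$F(s,\hat w,t):=\mathbb E\Big[\sum_{j=1}^J\varphi_j\sum_{k:\,\hat w_{jk}=\hat w}\theta_{jk}(1+t-r_{jk})_+\,\Big|\,S=s\Big],$$
$$\Lambda_i:=\sup_{\hat w\in\operatorname{supp}q_i,\ t\in\mathbb Q}\ \operatorname*{ess\,sup}_s\frac{e^{-t}F(s,\hat w,t)}{q(\hat w|s)}.$$
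Only finitely many $\Lambda_i$ are nonzero. The claim follows from the two inequalities
$$\kappa\le\mathbb E\varphi_0+\sum_i\Lambda_i\le\sup_{H\in\mathcal H}\mathcal L(\varphi,H).\tag{15}$$

For the first, assume $\sum_i\Lambda_i<\infty$. Take $\delta>\sum_i\Lambda_i$ and a law $\omega$ with $\delta\omega_i\ge\Lambda_i$. Since $F$ is continuous in $t$, outside one null set of $s$ we have $F(s,\hat w,t)\le\delta e^tQ(\hat w|s)$ for all $\hat w$ and $t$. Erase on that null set. Elsewhere, erase with probability $\varphi_0$, and send word $j$ with probability $\varphi_j$ at rates $R_k=r_{jk}-L$. The left side of (3) is then $\sum_{\hat w\in A}F(s,\hat w,t+L)\le e^tQ(A|s)$. Feasibility gives $B_\delta<\Delta$ unless an erasure occurs. Thus $\kappa\le\delta+\mathbb E\varphi_0$, and we let $\delta$ decrease to $\sum_i\Lambda_i$.

For the second, choose for each $i$ a label $\hat w_i\in\operatorname{supp}q_i$, a rational $t_i$, and a bounded $\zeta_i\ge0$ with $\mathbb E[q(\hat w_i|S)\zeta_i(S)]=1$. Put
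$$H(s,\hat w_i,r)=\zeta_i(s)e^{-t_i}(1+t_i-r)_+,$$
and let $H$ vanish at the other labels. We have $\int(1+t-r)_+e^rdr=e^{1+t}$ and $\sup_r(1+t-r)_+e^r=e^t$, so $H\in\mathcal H$. Moreover,
$$\mathcal L(\varphi,H)=\mathbb E\varphi_0+\sum_ie^{-t_i}\,\mathbb E\big[\zeta_i(S)F(S,\hat w_i,t_i)\big].$$
Take $\zeta_i$ proportional to the indicator of a set on which the ratio defining $\Lambda_i$ approaches its supremum. This proves (15).

Let $h_J$ be the least price among the first $J$ words that are feasible, and put $\Psi_J(H)=\mathbb E\min\{1,h_J\}$. Pointwise minimization gives $\min_\varphi\mathcal L(\varphi,H)=\Psi_J(H)$. By (15) and the minimax theorem, some $H_J\in\mathcal H$ has $\Psi_J(H_J)\ge\kappa-1/J$.

*Step 2: all words.* Equip $\mathcal S\times\hat{\mathcal W}\times\mathbb Q$, where $\mathcal S$ is the space of datasets, with the product of $P_S$ and a law that charges every point of $\hat{\mathcal W}\times\mathbb Q$. Choose $\tilde H_l\in\operatorname{conv}(H_l,H_{l+1},\dots)$ converging almost surely on this space. Since $\Psi_J$ is concave in $H$ and nonincreasing in $J$, we have $\Psi_J(\tilde H_l)\ge\kappa-1/l$ for $l\ge J$.

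Define $H=\liminf_l\tilde H_l$ for all real $r$. It is nonincreasing in $r$, and it satisfies (10) by Fatou's lemma. Because $q(\hat w|s)>0$, each $G(S,\hat w)$ is almost surely finite. Set $H(s,\hat w,\cdot)=0$ where it is not.

The quantity $\min\{1,h_J\}$ is a bounded continuous function of finitely many values of $H$ at rational $r$. Dominated convergence therefore gives $\Psi_J(H)\ge\kappa$ for every $J$. Finally $h_J\downarrow h$, so $\mathbb E\min\{1,h(S,W)\}\ge\kappa$. ∎
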